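# Regularized IRKA for mean square stable stochastic systems: convergence to a stationary model and a system-independent iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redmann and Freitag proved that their version of the iterative rational Krylov algorithm (IRKA) for linear stochastic systems satisfies the first order $\mathcal L^2$-optimality conditions, provided that it converges to a stable model. We remove this proviso by adding an explicit regularization term. For every mean square stable system and every stable initial guess of order $r$, each regularized step is well defined, preserves stability and lowers the error by an explicit amount. No line search is needed. We combine this step with a deflation, which may lower the order and raises the error by at most a prescribed $\eta>0$ in total. The iterates then converge to a stable minimal model that satisfies the optimality conditions. If $\eta=\varepsilon e_0$, where $e_0$ is the initial error and $0<\varepsilon\le1$, then at most $73r^3\varepsilon^{-4}$ iterates violate these conditions by a backward error above $\varepsilon e_0$, whatever the system. Global optimality is not claimed.

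## 1 Introduction

This paper is about reducing the dimension of the stochastic system

$$dx(t)=[Ax(t)+B_1u(t)]dt+\sum_{i=1}^{m_2}N_ix(t-)\,dM_i(t),\qquad x(0)=0,\qquad y(t)=Cx(t),\tag{1}$$

and of its counterpart with additive noise $B_2\,dM(t)$. All matrices are real and $x(t)\in\mathbb R^n$. The control $u$ is adapted and square integrable. The noise $M$ is a square integrable Lévy process with mean zero and $\mathbb E[M(t)M(t)^\top]=Kt$. A reduced order model (ROM) has the same form, with coefficients $\hat A,\hat N_i,\hat B_1,\hat C$ and a small state dimension, called its order.

Redmann and Freitag [14] bounded the mean output error by an $\mathcal L^2$-distance of impulse responses, and derived necessary conditions for a ROM to minimize this distance. These extend the bilinear conditions in [18]. They also adapted IRKA [9] and bilinear IRKA [5] to (1). Their Theorem 2.5 states that the resulting ROM satisfies the conditions *if the iteration converges*. It is also presupposed that the projections exist and that the limit is stable. Section 4 shows that these hypotheses can fail.

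The same difficulty is familiar for deterministic linear systems. Local convergence of IRKA is known for state-space symmetric systems [8]. Remedies include relaxation [11], trust regions [4], and gradient methods on manifolds [3, 16]; see [6] for bilinear systems. The closest work is by Mlinarić, Beattie, Drmač and Gugercin [12], who identify linear IRKA with Riemannian gradient descent and enforce stability and descent by backtracking. Angino, Dózsa and Voigt [2] preserve stability without a line search in a Newton method for scalar transfer functions. To our knowledge, none of these works bounds the number of iterations independently of the system, or proves convergence of the iterates for a general system (1).

In Section 2, we replace the matrix $W^\top V$ inverted by IRKA with $W^\top V+\mu\Pi$, and modify the projected coefficients accordingly. Here $\Pi$ solves a small Lyapunov equation. Let $e$ be the current error and $\sigma\le e$ a norm of the residual of the optimality conditions. Theorem 2.4 shows that every $\mu>e^2$ yields a stable ROM whose error satisfies

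$$e_+^2\le\frac{e^2-\sigma^2}{1-\sigma^2/\mu}.$$

The dimension, the stiffness, the stability margin and the noise intensity do not enter, and the error need not be small. From this inequality we derive our main result, Theorem 2.7, which contains the convergence statement and the iteration bound. Each step needs the same two large Sylvester solves as the algorithm in [14], and the norm of the full system is computed once. Deterministic linear and bilinear $\mathcal H_2$ model reduction are special cases.

Section 3 treats additive noise. The examples in Section 4 show that the threshold for $\mu$ is optimal up to a factor of two, and that a drop of the order cannot always be avoided.

## 2 Systems with multiplicative noise

### 2.1 Stability, Gramians and optimality conditions

Let $\Phi$ solve $d\Phi=A\Phi\,dt+\sum_iN_i\Phi(t-)\,dM_i$ with $\Phi(0)=I$. A system is called *stable* if $\mathbb E\|\Phi(t)\|_F^2$ decays exponentially.

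**Assumption 1.** System (1) is stable.

For a weight $\mathcal W$ of full column rank, put

$$B=B_1\mathcal W,\qquad H=C\Phi B,\qquad \|H\|^2=\mathbb E\int_0^\infty\|H(t)\|_F^2\,dt.$$

We write $\langle\cdot,\cdot\rangle$ for the corresponding $\mathcal L^2$ inner product. For $\mathcal W=I$ and a stable ROM, [14, Proposition 2.3] gives

$$\sup_{t\le T}\mathbb E\|y(t)-\hat y(t)\|\le\|H-\hat H\|\,\|u\|_{L^2_T},\qquad \|u\|_{L^2_T}^2=\mathbb E\int_0^T\|u(t)\|^2dt.\tag{2}$$

We may assume uncorrelated noise. Indeed, write $K=\kappa\kappa^\top$ with $\kappa\in\mathbb R^{m_2\times q}$ of full column rank and pseudoinverse $\kappa^\dagger$. Replace $M$ by $\kappa^\dagger M$ and the noise matrices by $N_l'=\sum_i\kappa_{il}N_i$. A ROM for the new data is translated back by $\hat N_i=\sum_l(\kappa^\dagger)_{li}\hat N_l'$ and $\hat B_1=\hat B\mathcal W^\dagger$, with the same error. From now on $K=I_q$, and sums over $i$ run from $1$ to $q$.

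For two systems with labels $a$ and $b$, let

$$\mathcal A_{ab}X=A_aX+XA_b^\top+\sum_iN_{a,i}XN_{b,i}^\top .$$

Its adjoint for the Frobenius inner product is $\mathcal A_{ab}^*$. If both systems coincide, we write $\mathcal A$, $\hat{\mathcal A}$, and so on. By [14, Lemma 2.1],

$$\exp(t\mathcal A_{ab})X=\mathbb E[\Phi_a(t)X\Phi_b(t)^\top].\tag{3}$$

Hence, for stable systems, the equations $\mathcal A_{ab}P_{ab}=-B_aB_b^\top$ and $\mathcal A_{ab}^*Q_{ab}=-C_a^\top C_b$ have unique solutions, and

$$\langle C_a\Phi_aB_a,C_b\Phi_bB_b\rangle=\operatorname{tr}(C_aP_{ab}C_b^\top)=\operatorname{tr}(B_a^\top Q_{ab}B_b).\tag{4}$$

This expression is rational in the coefficients of both systems. Therefore the impulse response of a stable system, as an element of $\mathcal L^2$, depends smoothly on the coefficients.

We use the Lyapunov criterion [7]. A system is stable if and only if $\mathcal AX\prec0$ for some $X\succ0$, and the same holds with $\mathcal A^*$. In particular, $A$ is then Hurwitz.

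Let $\hat P,\hat Q$ be the Gramians of a stable ROM. Let $P_2$ be $P_{ab}$ for the pair (full system, ROM), and $Q_2$ be $Q_{ab}$ for the pair (ROM, full system). By [14, Theorem 2.4], a local minimizer of $\|H-\hat H\|$ satisfies

$$\text{(a) }\hat C\hat P=CP_2,\quad\text{(b) }\hat Q\hat P=Q_2P_2,\quad\text{(c) }\hat Q\hat N_i\hat P=Q_2N_iP_2,\quad\text{(d) }\hat Q\hat B=Q_2B.\tag{5}$$

The conditions stated there for general $K$ and $\mathcal W$ are equivalent to (5), because $\kappa$ and $\mathcal W$ have full column rank. Up to a change of basis, one step of the algorithm in [14] is the Petrov–Galerkin projection of (1) with the bases $P_2$ and $Q_2^\top$.

### 2.2 Normalized reduced systems and their residual

Let $\hat\theta=(\hat A,(\hat N_i),\hat B)$ be a triple of order $s$, and put $\hat F=[\hat B,\hat N_1,\dots,\hat N_q]$. We call $\hat\theta$ *normalized* if it is stable and

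$$\hat A+\hat A^\top+\hat F\hat F^\top=0,\tag{6}$$

which means $\hat P=I$. In the coordinates $(\hat A-\hat A^\top,\hat F)$, the normalized triples form an open subset $\Theta_s$ of a Euclidean space. Order zero stands for the ROM $\hat H=0$.

**Lemma 2.1.** *Let $(A,(N_i),B)$ be any triple for which $P=\int_0^\infty\exp(t\mathcal A)(BB^\top)\,dt$ is finite. Write $P=LL^\top$ with $L$ of full column rank, taking $L=P^{1/2}$ if $P\succ0$. Then $(A',(N_i'),B')=(L^\dagger AL,(L^\dagger N_iL),L^\dagger B)$ is normalized, and $\Phi B=L\Phi'B'$.*

*Proof.* See Appendix A. ∎

We call this operation *normalization*. For $\hat\theta\in\Theta_s$, define successively

$$\begin{aligned}
AV+V\hat A^\top+\textstyle\sum_iN_iV\hat N_i^\top&=-B\hat B^\top,&\hat C&=CV,\\
A^\top W+W\hat A+\textstyle\sum_iN_i^\top W\hat N_i&=-C^\top\hat C,&\hat{\mathcal A}^*\hat Q&=-\hat C^\top\hat C,\qquad\hat{\mathcal A}^*\Pi=-I.
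\end{aligned}\tag{7}$$

Thus $V=P_2$, $W^\top=Q_2$, $\Pi\succ0$, and (5a) holds. We always equip $\hat\theta$ with this $\hat C$. By (4), it is the best output matrix, and the error $e=e(\hat\theta)$ satisfies

$$e^2=\min_{C'}\|H-C'\hat\Phi\hat B\|^2=\|H\|^2-\|\hat C\|_F^2.\tag{8}$$

The next lemma is a stochastic version of the all-pass error factorization for linear systems; see, for example, [15].

**Lemma 2.2.** *Let $\hat\theta$ be normalized. For a stable system $a$, let $V_a$ solve the first equation in (7) with $(A_a,N_{a,i},B_a)$ in place of $(A,N_i,B)$. Put $D_a=[B_a,N_{a,1}V_a,\dots,N_{a,q}V_a]-V_a\hat F$. Then, for two such systems,*

$$A_aV_a=V_a\hat A-D_a\hat F^\top,\qquad P_{ab}=V_aV_b^\top-\mathcal A_{ab}^{-1}(D_aD_b^\top),\tag{9}$$

$$\langle C_a\Phi_aB_a,C_b\Phi_bB_b\rangle=\langle C_aV_a,C_bV_b\rangle_F+\langle C_a\Phi_aD_a,C_b\Phi_bD_b\rangle.\tag{10}$$

*Proof.* The equation for $V_a$ reads $A_aV_a+V_a\hat A^\top+(V_a\hat F+D_a)\hat F^\top=0$. With (6), this is the first identity. Inserting it and using (6) again, we get

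$$\mathcal A_{ab}(V_aV_b^\top)+B_aB_b^\top=A_aV_aV_b^\top+V_a(A_bV_b)^\top+(V_a\hat F+D_a)(V_b\hat F+D_b)^\top=D_aD_b^\top .$$

This proves the second identity, and (10) follows from (4). ∎

For $\hat\theta$ itself, $(V_a,D_a)=(I,0)$. For the full system we write $(V,D)$, and (10) gives $e=\|C\Phi D\|$. We also apply the lemma to the triples $\theta_\Delta$ defined by

$$A_\Delta=\hat A-\Delta\hat F^\top,\qquad F_\Delta=\hat F+\Delta.\tag{11}$$

If $\theta_\Delta$ is stable, then (6) gives $(V_a,D_a)=(I,\Delta)$. The form (11) is known as a gauge for tangent vectors of continuous matrix product states [10].

Define the *residual* $Z$, partitioned like $\hat F$, and the matrix $\Gamma$ by

$$Z=[Z_0,Z_1,\dots,Z_q]=W^\top D,\qquad\Gamma=W^\top V-\hat Q.$$

Let $\mathbb T\subset\mathcal L^2$ be the space of directional derivatives of $\hat H$ with respect to $(\hat A,\hat F,\hat C)$. Let $\rho$ be the norm of the orthogonal projection of $H-\hat H$ onto $\mathbb T$. We call $\rho$ the *backward error*. It is the size of the smallest $\mathcal L^2$-perturbation of $H$ that makes the ROM exactly stationary.

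**Proposition 2.3.** *We have*

$$\hat{\mathcal A}^*\Gamma=Z\hat F^\top-\sum_i\hat N_i^\top Z_i.\tag{12}$$

*The conditions (5) hold if and only if $Z=0$. If $\hat Q\succ0$, then $\rho^2=\operatorname{tr}(Z^\top\hat Q^{-1}Z)$.*

*Proof.* Transpose the equation for $W$ and multiply it by $V$ from the right. Insert $W^\top AV=W^\top V\hat A-Z\hat F^\top$ and $W^\top N_iV=W^\top V\hat N_i+Z_i$. Subtracting the equation for $\hat Q$ gives (12).

Condition (b) says $\Gamma=0$. Given (b), conditions (c) and (d) say $Z=0$. Since $Z=0$ implies $\Gamma=0$ by (12), the equivalence follows.

Let $\xi\in\mathbb T$ belong to the direction $(\dot A,\dot F,\dot C)$. Adding the derivative of the state transformation $I+tX$ leaves $\xi$ unchanged. It changes $\dot A+\dot F\hat F^\top$ by

$$X\hat A-\hat AX+X\hat F\hat F^\top-\sum_i\hat N_iX\hat N_i^\top=-\hat{\mathcal A}X.$$

As $\hat{\mathcal A}$ is invertible, we may assume $\dot A=-\dot F\hat F^\top$. Apply (10) to $\theta_{t\dot F}$ with output matrix $\hat C+t\dot C$, and let $t\to0$. This yields

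$$\langle H-\hat H,\xi\rangle=\operatorname{tr}(\dot F^\top Z),\qquad\|\xi\|^2=\|\dot C\|_F^2+\operatorname{tr}(\dot F^\top\hat Q\dot F).\tag{13}$$

Maximizing the first expression over $\|\xi\|\le1$ gives the formula for $\rho$. ∎

### 2.3 A regularized projection step

For $\mu>0$, put

$$\begin{aligned}
S&=W^\top V+\mu\Pi,&\mathbf A&=W^\top AV+\mu\Pi\hat A,\\
\mathbf N_i&=W^\top N_iV+\mu\Pi\hat N_i,&\mathbf B&=W^\top B+\mu\Pi\hat B.
\end{aligned}\tag{14}$$

The new triple is $\theta_+=(S^{-1}\mathbf A,(S^{-1}\mathbf N_i),S^{-1}\mathbf B)$. For $\mu=0$, this would be the projection used in [14]. We measure the residual by

$$\sigma^2=\operatorname{tr}(Z^\top G^{-1}Z),\qquad G=\hat Q+\mu\Pi\succ0.$$

Thus $\sigma=0$ is equivalent to (5).

**Theorem 2.4.** *Let $\hat\theta$ be normalized and $\mu>e^2$. Then $\sigma\le e$, the matrix $S$ is invertible, and $\theta_+$ is stable with reachability Gramian $P_+\succeq I$. The error $e_+$ of its normalization satisfies*

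$$e_+^2\le\frac{e^2-\sigma^2}{1-\sigma^2/\mu}\le e^2-\Big(1-\frac{e^2}{\mu}\Big)\sigma^2.\tag{15}$$

*Proof.* Let $\tilde C=\begin{bmatrix}\hat C\\\sqrt\mu I\end{bmatrix}$ and $J=\tilde C^\top\tilde C\succeq\mu I$. Then $\hat{\mathcal A}^*G=-J$ and $S=G+\Gamma$. By (9) and the definition of $Z$,

$$\mathbf A=S\hat A-Z\hat F^\top,\qquad[\mathbf B,\mathbf N_1,\dots,\mathbf N_q]=S\hat F+Z.\tag{16}$$

Together with (12), this gives

$$\hat A^\top S+\mathbf A+\sum_i\hat N_i^\top\mathbf N_i=\hat{\mathcal A}^*S-\hat{\mathcal A}^*\Gamma=-J.\tag{17}$$

*Step 1: $\sigma\le e$.* Consider the processes

$$\Omega=\begin{bmatrix}C\\0\end{bmatrix}\Phi D,\qquad\Psi=\tilde C\hat\Phi G^{-1}Z.$$

We know that $\|\Omega\|=e$. By (4), $\|\Psi\|^2=\sigma^2$ and $\langle\Psi,\Omega\rangle=\operatorname{tr}(Z^\top G^{-1}W^\top D)=\sigma^2$. Hence $\|\Omega-\Psi\|^2=e^2-\sigma^2\ge0$.

*Step 2: a Lyapunov identity.* Let $Y=G^{-1}\Gamma$ and $U=G^{-1}S=I+Y$. Define

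$$L_i=\mathbf N_i-G\hat N_iU=Z_i+G(Y\hat N_i-\hat N_iY),\qquad\Lambda=Y^\top JY+\sum_iL_i^\top G^{-1}L_i\succeq0.$$

By (17), $\mathbf A=-J-\hat A^\top GU-\sum_i\hat N_i^\top\mathbf N_i$. We also have $-\hat A^\top G-G\hat A=J+\sum_i\hat N_i^\top G\hat N_i$. It follows that

$$\begin{aligned}
\mathbf A^\top U+U^\top\mathbf A={}&U^\top JU-U^\top J-JU\\
&+\sum_i\big(U^\top\hat N_i^\top G\hat N_iU-U^\top\hat N_i^\top\mathbf N_i-\mathbf N_i^\top\hat N_iU\big).
\end{aligned}$$

Completing the squares yields

$$\mathbf A^\top U+U^\top\mathbf A+\sum_i\mathbf N_i^\top G^{-1}\mathbf N_i=\Lambda-J.\tag{18}$$

*Step 3: $\Lambda\preceq\sigma^2I$.* Put $L_0=Z_0+GY\hat B$. We expand $\operatorname{tr}\Lambda+\operatorname{tr}(L_0^\top G^{-1}L_0)$ by degree in $Y$. The terms without $Y$ sum to $\sigma^2$. By (12), the linear terms sum to

$$2\operatorname{tr}\Big(Y^\top\Big[Z\hat F^\top-\sum_i\hat N_i^\top Z_i\Big]\Big)=2\operatorname{tr}(Y^\top\hat{\mathcal A}^*\Gamma).$$

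The quadratic terms are

$$\operatorname{tr}\Big(Y^\top\Big[J+\sum_i\hat N_i^\top G\hat N_i\Big]Y\Big)+\operatorname{tr}(Y^\top GY\hat F\hat F^\top)-2\sum_i\operatorname{tr}(Y^\top\hat N_i^\top GY\hat N_i).$$

The first equals $-2\operatorname{tr}(Y^\top\hat A^\top GY)$. By (6), the second equals $-2\operatorname{tr}(Y^\top GY\hat A)$. Since $GY=\Gamma$, the quadratic terms sum to $-2\operatorname{tr}(Y^\top\hat{\mathcal A}^*\Gamma)$ and cancel the linear ones. Hence $\operatorname{tr}\Lambda\le\sigma^2$, and so $\Lambda\preceq\sigma^2I$.

*Step 4: stability.* Steps 1 and 3 give $\Lambda-J\preceq(\sigma^2-\mu)I\prec0$. If $Sv=0$, then $Uv=0$, and the quadratic form of the left side of (18) is nonnegative at $v$. This forces $v=0$, so $S$ is invertible.

For $X=S^\top G^{-1}S\succ0$, identity (18) now reads $\mathcal A_+^*X=\Lambda-J\prec0$. Thus $\theta_+$ is stable. By (16), $\theta_+=\theta_\Delta$ with $\Delta=S^{-1}Z$. By (9),

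$$P_+=I+P_\Delta,\qquad P_\Delta=-\mathcal A_+^{-1}(\Delta\Delta^\top)\succeq0.$$

*Step 5: the error.* Let $\Psi_+=\tilde C\Phi_+\Delta$ and $d^2=\|\Phi_+\Delta\|^2=\operatorname{tr}P_\Delta$. By (17), $S$ is the Gramian $Q_{ab}$ of the pair $(\hat\theta,\theta_+)$, both with output matrix $\tilde C$. Therefore

$$\langle\Psi,\Psi_+\rangle=\operatorname{tr}(Z^\top G^{-1}S\Delta)=\sigma^2.$$

Moreover, $J=\Lambda-\mathcal A_+^*X$ implies

$$\|\Psi_+\|^2=\operatorname{tr}(JP_\Delta)=\operatorname{tr}(\Lambda P_\Delta)+\operatorname{tr}(\Delta^\top X\Delta)\le\sigma^2d^2+\sigma^2.$$

Consequently $\|\Psi_+-\Psi\|\le\sigma d$.

Since $CV=\hat C$, equations (8) and (10) give $e_+\le\|H-\hat C\Phi_+B_+\|=\|C\Phi D-\hat C\Phi_+\Delta\|$. The triangle and Cauchy–Schwarz inequalities now yield

$$e_+^2+\mu d^2\le\|\Omega-\Psi_+\|^2\le\big(\sqrt{e^2-\sigma^2}+\sigma d\big)^2\le\frac{e^2-\sigma^2}{1-\sigma^2/\mu}+\mu d^2.$$

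This is the first inequality in (15). The second holds because the fraction equals $e^2-\sigma^2(\mu-e^2)/(\mu-\sigma^2)$. ∎

**Remark 1.** The term $\mu d^2$ penalizes the change of the reduced state, as in a Levenberg–Marquardt method. Taking the parameter proportional to the squared error is a known rule for such methods [17]. Here it works globally with an absolute constant, owing to the choice of $\Pi$.

### 2.4 Convergence and an iteration bound

For $\hat\theta\in\Theta_s$, let $\lambda\ge0$ be the largest number with $\hat Q\succeq\lambda\Pi$. If $\lambda>0$, then $G\preceq(1+\mu/\lambda)\hat Q$, and Proposition 2.3 gives

$$\rho^2\le(1+\mu/\lambda)\,\sigma^2.\tag{19}$$

If $\lambda$ is small, a state can be removed at little cost. Lowering the order near the boundary of the model set is an idea used in [3] for scalar transfer functions.

**Lemma 2.5 (deflation).** *From $\hat\theta\in\Theta_s$ and $\hat C$ alone, one can construct a normalized triple of order less than $s$ with error at most $e+\sqrt{s\lambda}$.*

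*Proof.* See Appendix B. ∎

> **Algorithm 1 (Regularized bilinear IRKA).**
>
> **Input:** $A,N_i,B,C$, a stable initial guess of order $r\ge1$, and a tolerance $\eta\ge0$.
>
> Compute $\|H\|$, and let $\theta_0$ be the normalization of the guess. For $k=0,1,\dots$:
>
> 1. Solve (7) for $\theta_k$. Compute $e_k$ from (8), and compute $\lambda_k$.
> 2. *Deflation step.* If $\lambda_k<\eta^2/r^3$, obtain $\theta_{k+1}$ from Lemma 2.5.
> 3. *Projection step.* Otherwise, form $\theta_+$ from (14) with $\mu_k=2e_k^2$, and let $\theta_{k+1}$ be its normalization.

At order zero we set $\lambda_k=\infty$. If the order or the error is zero, the ROM is stationary, and the projection step is read as $\theta_{k+1}=\theta_k$ with $\sigma_k=\rho_k=0$.

The set $\Theta_s$ is not compact, so descent alone does not produce a stable limit. The following lemma closes this gap.

**Lemma 2.6.** *For every $\lambda_*>0$, the triples in $\Theta_s$ with $\lambda\ge\lambda_*$ and $\rho^2\le\lambda_*/8$ lie in a compact subset of $\Theta_s$.*

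*Proof.* See Appendix C. ∎

Let $\mathcal I$ be the set of indices of the projection steps. Put $\bar e=e_0+\eta$, and let $e_s^*$ be the infimum of the error over all stable ROMs of order at most $s$.

**Theorem 2.7.** *Under Assumption 1, Algorithm 1 has the following properties for every stable initial guess.*

*(i) All iterates exist and are stable, and there are at most $r$ deflation steps. Moreover,*

$$e_{k+1}^2\le e_k^2-\tfrac12\sigma_k^2\quad(k\in\mathcal I),\qquad e_l\le e_k+\eta\quad(l\ge k),\qquad\sum_{k\in\mathcal I}\sigma_k^2\le2\bar e^2.$$

*In particular, for $\eta=0$ the error is nonincreasing and $\min_{j<k}\sigma_j\le e_0\sqrt{2/k}$.*

*(ii) If $\eta>0$, then*

$$\sum_{k\in\mathcal I}\rho_k^2\le2\bar e^2\Big(1+\frac{2r^3\bar e^2}{\eta^2}\Big).$$

*If in addition $\eta=\varepsilon e_0$ with $\varepsilon\le1$, then $\rho_k\le\varepsilon e_0$ for all but at most $73r^3\varepsilon^{-4}$ indices $k$.*

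*(iii) Suppose that $\eta>0$, or that some iterate of order $s\ge1$ satisfies $e_k+\eta/r<e_{s-1}^*$. Then the order is eventually constant, equal to $s$ in the second case, and the reduced matrices converge. The limit is stable and satisfies (5). It is minimal, meaning that both Gramians are positive definite, and its error is at most $\inf_ke_k+\eta$. It is a fixed point of the unregularized projection:*

$$\hat A=(W^\top V)^{-1}W^\top AV,\quad\hat N_i=(W^\top V)^{-1}W^\top N_iV,\quad\hat B=(W^\top V)^{-1}W^\top B,\quad\hat C=CV.$$

*The limit can have order zero only if $\bar e\ge\|H\|$.*

*Proof.* (i) Theorem 2.4 covers the projection steps, which keep the order. A deflation lowers the order and raises the error by at most $\sqrt{r\lambda_k}\le\eta/r$. This gives the first two inequalities.

After $j$ deflations, the error is at most $e_0+j\eta/r$. The next deflation therefore raises its square by at most $(e_0+(j+1)\eta/r)^2-(e_0+j\eta/r)^2$. All deflations together raise the squared error by at most $\bar e^2-e_0^2$. Summing the first inequality gives the third.

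(ii) For $k\in\mathcal I$, we have $\lambda_k\ge\eta^2/r^3$ and $\mu_k\le2\bar e^2$. The bound follows from (19) and (i). If $\eta=\varepsilon e_0$, then $\bar e\le2e_0$, and the sum is at most $72r^3e_0^2\varepsilon^{-2}$. Hence at most $72r^3\varepsilon^{-4}$ indices in $\mathcal I$ have $\rho_k>\varepsilon e_0$. At most $r$ indices lie outside $\mathcal I$.

(iii) We first show that, from some index on, there are only projection steps and $\lambda_l\ge\lambda_*$ for some $\lambda_*>0$. For $\eta>0$, this follows from (i). In the second case, Lemma 2.5 shows that every triple of order $s$ with error at most $e_k$ has

$$\lambda\ge(e_{s-1}^*-e_k)^2/s>\eta^2/r^3.$$

The claim then follows by induction from the index $k$.

Let $s$ now denote the final order. If $s=0$, or if the error vanishes after the last deflation, the sequence is eventually constant with $Z=0$. Otherwise, (i) and (19) give $\sigma_k\to0$ and $\rho_k\to0$. By Lemma 2.6, the tail of $(\theta_k)$ has compact closure in $\Theta_s$. On this closure $\hat Q\succeq\lambda_*\Pi$, so $\hat Q$, $\hat Q^{-1}$, $\Pi$ and $\hat{\mathcal A}^{-1}$ are bounded.

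It follows that $Z=O(\sigma_k)$ at $\theta_k$, and $\Gamma=O(\sigma_k)$ by (12). Hence $S=G+\Gamma$ has a bounded inverse for large $k$. Therefore $\Delta=O(\sigma_k)$ and $P_+=I+O(\sigma_k^2)$. Let $f=e^2$, which is analytic on $\Theta_s$. Its directional derivatives have the form $-2\langle H-\hat H,\xi\rangle$ with $\xi\in\mathbb T$. We obtain

$$\|\theta_{k+1}-\theta_k\|=O(\sigma_k),\qquad\|\nabla f(\theta_k)\|=O(\rho_k)=O(\sigma_k).\tag{20}$$

The rest follows the argument in [1]. By Łojasiewicz's inequality, every point $\theta^*$ has a neighborhood on which $|f-f(\theta^*)|^{1-\vartheta}\le c\|\nabla f\|$, for some $c>0$ and $\vartheta\in(0,\frac12]$. Put $\delta_k=f(\theta_k)-\lim_lf(\theta_l)\ge0$. Finitely many such neighborhoods cover the accumulation points of $(\theta_k)$. Taking the smallest $\vartheta$ and using (20), we get $\delta_k^{1-\vartheta}\le c'\sigma_k$ for large $k$.

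If some $\delta_k$ is zero, all later $\sigma_l$ vanish. Otherwise, concavity gives

$$\delta_k^\vartheta-\delta_{k+1}^\vartheta\ge\vartheta\,\delta_k^{\vartheta-1}(\delta_k-\delta_{k+1})\ge\frac{\vartheta}{2c'}\,\sigma_k.$$

In both cases $\sum_k\sigma_k<\infty$. By (20), $(\theta_k)$ converges, and its limit lies in $\Theta_s$.

At the limit, $Z=0$ and $\hat Q\succ0$. Proposition 2.3 gives (5) and $W^\top V=\hat Q$. The fixed point equations follow from (16) with $\mu=0$. The error bound follows from (i), and it excludes the zero model if $\bar e<\|H\|$. ∎

**Remark 2.** By (2), for $\mathcal W=I$ every iterate and the limit have mean output error at most $(e_0+\eta)\|u\|_{L^2_T}$. The iteration can therefore be stopped at any time. The proof also works for any positive $\mu_k\in[2e_k^2,\bar\mu]$. The bracket in (ii) then becomes $1+r^3\bar\mu/\eta^2$, and the count changes accordingly. Thus an upper bound for $\|H\|$ suffices.

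The limit usually satisfies more than (5). Note that $f$ is constant on the *orbit* of a triple under orthogonal state transformations.

**Proposition 2.8.** *Suppose that $H$ is not the impulse response of a stable system of order at most $r$.*

*(i) For Lebesgue almost every $\theta_0\in\Theta_r$, if Algorithm 1 converges in $\Theta_r$, then the Hessian of $f$ at the limit is positive semidefinite.*

*(ii) In Theorem 2.7(iii), the convergence is R-linear if the kernel of the Hessian at the limit is the tangent space of its orbit.*

*Proof.* See Appendix D. ∎

## 3 Systems with additive noise

Now let the noise term in (1) be $B_2\,dM(t)$, with $A$ Hurwitz. Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the errors (8) for $q=0$ and the input matrices $B_1$, $B_2\kappa$ and $[B_1,B_2\kappa]$, respectively. Using $\kappa$ in place of $K^{1/2}$ does not change these norms.

Section 3 of [14] bounds $\sup_{t\le T}\mathbb E\|y(t)-\hat y(t)\|$ for two kinds of ROM:

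- The two step ROM reduces the controlled and the noisy part separately. Its bound is $\mathcal E_1\|u\|_{L^2_T}+\mathcal E_2$.
- The one step ROM reduces both parts together. Its bound is $\sqrt2\,\mathcal E_3\max\{1,\|u\|_{L^2_T}\}$.

All proofs in Section 2 allow $q=0$. Hence Theorem 2.7 applies to each $\mathcal E_j$, and Algorithm 1 with $\eta>0$ is a convergent, stability preserving replacement for Algorithms 2 and 3 of [14]. The reduced noise matrix is obtained by multiplying the corresponding block of $\hat B$ by $\kappa^\dagger$ from the right.

## 4 Examples

Both examples are computed exactly.

**The size of the regularization.** Let $q=0$ and consider the transfer function $\mathcal H(z)=4\sqrt2\,z/(1+z)^3$, for which $\|H\|^2=2$. Up to sign, a normalized triple of order one is $\hat A=-\alpha$, $\hat B=\sqrt{2\alpha}$ with $\alpha>0$. Put $\zeta=(1-\alpha)/(1+\alpha)$. Then

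$$\hat C^2=2\alpha\mathcal H(\alpha)^2=(1-\zeta^2)^3,\qquad e^2=2-(1-\zeta^2)^3.$$

The only stationary point is the global minimizer $\alpha=1$, where $e=1$. From (7),

$$W^\top V=-2\alpha\mathcal H(\alpha)\mathcal H'(\alpha),\qquad W^\top AV=\alpha W^\top V-\hat C^2,\qquad\Pi=\frac1{2\alpha}.$$

The step (14) becomes

$$\alpha_+=\alpha\,\frac{\mu+(1-\zeta^2)^3(1+3\zeta)}{\mu+(1-\zeta^2)^3(1-3\zeta)}.$$

For $\mu=0$, this is IRKA, namely $\alpha_+=\alpha(2-\alpha)/(2\alpha-1)$. It breaks down at $\alpha=\frac12$, and its result is stable only for $\frac12<\alpha<2$.

For $\mu=\gamma e^2$, the derivative at $\alpha=1$ is $1-3/(1+\gamma)$. If $0\le\gamma<\frac12$, the minimizer is repelling. The iteration then converges to it only from the countably many starting values that hit it exactly. Thus the condition $\mu>e^2$ in Theorem 2.4 cannot be weakened by more than a factor of two. For $\gamma=2$, as in Algorithm 1, the derivative is zero.

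**The order may have to drop.** Let $q=2$, let $\mathbf e_j$ be the unit vectors of $\mathbb R^4$, and take

$$A=-I,\quad B=\mathbf e_1,\quad C=\mathbf e_4^\top,\quad N_1=\mathbf e_2\mathbf e_1^\top-\mathbf e_4\mathbf e_3^\top,\quad N_2=\mathbf e_3\mathbf e_1^\top+\mathbf e_4\mathbf e_2^\top.$$

This system is stable, since the $N_i$ are strictly lower triangular. Its impulse response is a nonzero multiple of a damped Lévy area.

For any stable ROM of order one, $(\hat N_1N_1+\hat N_2N_2)^2B=0$. Hence

$$P_2=\big((1-\hat A)I-\hat N_1N_1-\hat N_2N_2\big)^{-1}B\hat B\in\operatorname{span}\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}.$$

So $CP_2=0$, and (5a) forces $\hat H=0$. No stable minimal ROM of order one satisfies (5). Therefore no algorithm can guarantee a stable, minimal and stationary limit of the prescribed order for all stable systems.

## 5 Conclusions

An explicit regularization turns the IRKA step for stable stochastic systems into a stability preserving descent step. With a deflation of arbitrarily small total cost in error, the iteration converges from every stable initial guess to a minimal solution of the optimality conditions in [14], possibly of lower order. The number of steps needed for a given backward error, relative to the initial error, is bounded in terms of that tolerance and $r$ alone.

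The results assume exact solves and do not assert global optimality. We do not know whether the exponents in $r^3\varepsilon^{-4}$ are sharp, and we have not run numerical experiments.

## Appendix A. Proof of Lemma 2.1

We have $\exp(t\mathcal A)P=\int_t^\infty\exp(\tau\mathcal A)(BB^\top)\,d\tau$. Differentiating at $t=0$ gives $\mathcal AP+BB^\top=0$.

Let $z\in\ker P$. The quadratic form of this equation at $z$ gives $B^\top z=0$ and $L^\top N_i^\top z=0$. Applying the equation to $z$ then gives $PA^\top z=0$. So the range of $L$ contains that of $B$ and is invariant under $A$ and all $N_i$.

It follows that $B=LB'$, $\Phi L=L\Phi'$ and $\mathcal A'I=-B'B'^\top$. Finally, $L\,\mathbb E[\Phi'(t)\Phi'(t)^\top]L^\top=\exp(t\mathcal A)P\to0$. By (3) and the Cauchy–Schwarz inequality, $\exp(t\mathcal A')\to0$. Hence the new triple is stable. ∎

## Appendix B. Proof of Lemma 2.5

Choose $v\ne0$ with $\hat Qv=\lambda\Pi v$, and let $Y\succeq0$ solve $\hat{\mathcal A}Y=-vv^\top$. Scale $v$ so that the largest eigenvalue of $Y$ is one. Then

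$$\operatorname{tr}(\hat CY\hat C^\top)=v^\top\hat Qv=\lambda v^\top\Pi v=\lambda\operatorname{tr}Y\le s\lambda.\tag{21}$$

Write $I-Y=RR^\top$, where $R$ has full column rank $s'<s$. If $s'=0$, then (21) says $\|\hat H\|^2\le s\lambda$, and we take the zero model.

Otherwise, put $F=[\hat B,\hat N_1R,\dots,\hat N_qR]$. The equation $\hat{\mathcal A}(RR^\top)=vv^\top-\hat B\hat B^\top$ reads

$$\hat ARR^\top+RR^\top\hat A^\top+FF^\top=vv^\top.\tag{22}$$

Hence $\|F^\top z\|=|v^\top z|$ for $z\in\ker R^\top$. So there is a unit vector $g$ with $F^\top z=g\,v^\top z$ on this kernel. It follows that $F-vg^\top=RF'$ for some $F'=[B',N_1',\dots,N_q']$.

Put $E=\hat AR+FF'^\top$. Inserting $vv^\top=(F-RF')(F-RF')^\top$ into (22) gives

$$ER^\top+RE^\top=RF'F'^\top R^\top.$$

Thus $E^\top$ vanishes on $\ker R^\top$, so $E=-RA'^\top$ for some $A'$. We arrive at

$$A'+A'^\top+F'F'^\top=0,\qquad\hat AR+RA'^\top+\sum_i\hat N_iRN_i'^\top=-\hat BB'^\top.$$

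By (3), the first equation gives

$$\mathbb E[\Phi'(t)\Phi'(t)^\top]+\int_0^t\mathbb E[\Phi'B'B'^\top\Phi'^\top]\,d\tau=I.$$

So $\Phi'$ is bounded in mean square, and the integral tends to some $P'\preceq I$. Since $\hat\theta$ is stable, $\mathbb E[\hat\Phi(t)R\Phi'(t)^\top]\to0$. The second equation therefore gives $R=\int_0^\infty\mathbb E[\hat\Phi\hat BB'^\top\Phi'^\top]\,dt$. Consequently,

$$\|\hat H-\hat CR\Phi'B'\|^2=\operatorname{tr}\big(\hat C(I-2RR^\top+RP'R^\top)\hat C^\top\big)\le\operatorname{tr}(\hat CY\hat C^\top)\le s\lambda.$$

Normalize $(A',(N_i'),B')$ by Lemma 2.1. By (8) and the triangle inequality, the result has error at most $e+\sqrt{s\lambda}$. ∎

## Appendix C. Proof of Lemma 2.6

For a stable system, put $R=(I-A)^{-1}$ and define the Cayley transform

$$\mathsf A_0=2R-I,\qquad\mathsf A_i=\sqrt2RN_i,\qquad\mathsf B=\sqrt2RB.$$

With $\mathcal T_{ab}X=\sum_{j=0}^q\mathsf A_{a,j}X\mathsf A_{b,j}^\top$, expansion gives

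$$X-\mathcal T_{ab}X=-2R_a(\mathcal A_{ab}X)R_b^\top.\tag{23}$$

For a single system, $\mathcal T$ preserves the semidefinite order. Its spectral radius is below one exactly if $X-\mathcal TX\succ0$ for some $X\succ0$. By (23), this is equivalent to stability.

For a word $w$ of length $|w|$ in the letters $0,\dots,q$, let $\mathsf A_w$ be the corresponding product and $h_w=C\mathsf A_w\mathsf B$. By (23), $P_{ab}-\mathcal T_{ab}P_{ab}=\mathsf B_a\mathsf B_b^\top$. Hence

$$\langle H_a,H_b\rangle=\sum_w\langle h_{a,w},h_{b,w}\rangle_F,$$

and the contribution of the words of length $j$ decays geometrically in $j$. In particular, $\beta^2=\sum_w(|w|+1)^2\|h_w\|_F^2$ is finite for the full system.

Now let $\hat\theta$ satisfy the hypotheses, and multiply all its Cayley matrices by $t$. For $t$ near one, they are still the transform of a stable triple, which depends smoothly on $t$. The derivative at $t=1$ is an element $\xi\in\mathbb T$ with coefficients $(|w|+1)\hat h_w$.

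From here on, $\mathcal T$ and $\mathsf B$ belong to $\hat\theta$. Since $I=\sum_{j\ge0}\mathcal T^j(\mathsf B\mathsf B^\top)$, we have

$$Y:=\sum_{j\ge0}\mathcal T^jI=\sum_{j\ge0}(j+1)\mathcal T^j(\mathsf B\mathsf B^\top),$$

$$\sum_{j\ge0}\tfrac{(j+1)(j+2)}2\,\mathcal T^j(\mathsf B\mathsf B^\top)=\sum_{j\ge0}\mathcal T^jY\preceq(\operatorname{tr}Y)\,Y.$$

With $\nu=\operatorname{tr}(\hat CY\hat C^\top)$, this gives $\langle\hat H,\xi\rangle=\nu$ and $\|\xi\|^2\le2\nu\operatorname{tr}Y$.

Since $Y-\mathcal TY=I$, equation (23) yields

$$\hat{\mathcal A}Y=-\Xi,\qquad\Xi=\tfrac12(I-\hat A)(I-\hat A)^\top.\tag{24}$$

Thus $\nu=\operatorname{tr}(\hat Q\Xi)\ge\lambda_*\operatorname{tr}(\Pi\Xi)=\lambda_*\operatorname{tr}Y$, and so $\|\xi\|\le\nu\sqrt{2/\lambda_*}$. Using $\|\hat H\|\le\|H\|$, we find

$$\nu=\langle H,\xi\rangle-\langle H-\hat H,\xi\rangle\le\beta\|\hat H\|+\rho\|\xi\|\le\beta\|H\|+\nu/2.$$

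Hence $\operatorname{tr}Y\le c:=2\beta\|H\|/\lambda_*$.

It remains to show that $\{\hat\theta\in\Theta_s:\operatorname{tr}Y\le c\}$ is compact. The trace of (24) gives

$$\tfrac12\|I-\hat A\|_F^2\le-2\operatorname{tr}(\hat AY)\le2c\|\hat A\|_F.$$

So $\hat A$ is bounded, and so is $\|\hat F\|_F^2=-2\operatorname{tr}\hat A$. Any limit of such pairs $(\hat\theta,Y)$ satisfies (6) and (24), with $Y\succeq I$ and $\operatorname{tr}Y\le c$. By (6), $I-\hat A$ is invertible, so $\Xi\succ0$. The limit is therefore stable by the Lyapunov criterion. ∎

## Appendix D. Proof of Proposition 2.8

(i) We use [13, Theorem 2]. It concerns a $C^1$ map $g$ of a manifold into itself whose derivative is invertible almost everywhere. The starting points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus above one then form a null set.

By hypothesis, $e>0$ on $\Theta_r$. So the projection step is an analytic map $g:\Theta_r\to\Theta_r$. A limit of its iterates is a fixed point, and has $Z=0$ by (15).

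*The derivative at a fixed point.* Let $\iota\Delta=(-\Delta\hat F^\top,\Delta)$, which is tangent to $\Theta_r$. By (13), $Z=-\frac12\iota^*\nabla f$. Near a fixed point, $g(\theta)=\theta+\iota G^{-1}Z+O(\|Z\|_F^2)$. At that point $\nabla f=0$, and hence

$$Dg=I-\tfrac12\,\iota G^{-1}\iota^*\nabla^2f.$$

For any tangent vector, $\dot A+\dot F\hat F^\top$ is skew-symmetric by (6). So is the matrix $X$ used in the proof of Proposition 2.3. Every tangent vector is therefore the sum of some $\iota\Delta$ and a vector tangent to the orbit. The Hessian annihilates the latter, since the orbit consists of critical points.

If $\nabla^2f$ has a negative eigenvalue, then so do $\iota^*\nabla^2f\,\iota$ and $G^{-1}\iota^*\nabla^2f\,\iota$. In that case $Dg$ has an eigenvalue above one.

*Invertibility almost everywhere.* For $c>0$, let $s_c(\hat A,\hat F)=(c^2\hat A,c\hat F)$. The system $(A/c^2,N_i/c,B/c,C)$ has the same norm $\|H\|$. If $g_c$ is its iteration map, then (7) and (14) give $g\circ s_c=s_c\circ g_c$.

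With $\|H\|$ held fixed, the formulas for $g_c(\theta)$ extend analytically in $(1/c,\theta)$ to $1/c=0$, because $\hat A$ is invertible. There $V=W=0$ and $\mu=2\|H\|^2$, so the map is the identity. Hence $\det Dg(s_c\theta)\to1$ as $c\to\infty$.

The points $s_c\theta$ lie in the connected component of $\theta$. So the analytic function $\det Dg$ vanishes identically on no component, and its zeros form a null set. The cited theorem applies.

(ii) The orbit of the limit is a compact manifold of critical points, and the Hessian is nondegenerate in the normal directions. By Taylor's formula, Łojasiewicz's inequality holds there with $\vartheta=\frac12$. In the notation of the proof of Theorem 2.7,

$$\delta_k\le c'^2\sigma_k^2\le2c'^2(\delta_k-\delta_{k+1}).$$

Thus $\delta_k$ and $\sigma_k$ decay geometrically, and (20) gives the claim. ∎
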